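\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Randomized Time Riemannian Manifold Hamiltonian Monte Carlo\\ is Ballistic for Weakly Coupled Sigma Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized time Riemannian manifold Hamiltonian Monte Carlo is expected to remove random walk behaviour from poorly conditioned problems on manifolds. Existing proofs of such a gain need a nearly non-negative Bakry--\'Emery curvature, which stiff targets on compact manifolds typically lack. We prove the gain for lattice sigma models with spins in a compact homogeneous space, including the $O(N)$, principal chiral and Stiefel models. The lattice is periodic, of even side $L$ and any dimension $d$. The inverse temperature $\beta$ must exceed a power of $\log L$ (times $L$ if $d=1$). For every refreshment rate $\lambda$, we show that bounded observables decorrelate in equilibrium after Hamiltonian time $\lambda^{-1}+\lambda T^2$, up to logarithmic factors and an additive error smaller than any power of $L$. Here $T=L/\sqrt\beta$ for rotation invariant observables and $T=L^{d/2}$ in general. We also prove a matching lower bound. For invariant observables the dynamic exponent is therefore $z=1$ with long trajectories and $z=2$ with short ones. For $\beta\le L^2$ and any $\theta>0$, a Metropolis-adjusted version with an integrator of high enough order decorrelates these observables, up to an inverse polynomial error, in $L^{1+\theta}$ gradient evaluations.
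\end{abstract}

\section{Introduction and Motivation}

Hamiltonian Monte Carlo (HMC) (\cite{Du87}) is attractive for poorly conditioned targets because it can move ballistically, covering in $n$ steps a distance for which a random walk needs $n^2$. Drawing the duration of each trajectory at random protects this gain from resonances (\cite{Ma89,BS17}). For strongly log-concave targets in Euclidean space the gain is a theorem: see \cite{LW22} for $L^2$ convergence, \cite{Mi26} for relative entropy and \cite{Bo26} for the Metropolis-adjusted algorithm.

Whalley, Paulin and Leimkuhler \cite{WPL} introduced the manifold version, Randomized Time Riemannian Manifold HMC (RT-RMHMC). They proved invariance and ergodicity, and tested it on spheres and Stiefel manifolds. They expected it to matter most for poorly conditioned problems, where short trajectories degenerate into a random walk, and they left rates of convergence and the optimal duration open. The best general rate that we know is due to Eberle and L\"orler \cite{EL24}. If the overdamped Langevin diffusion has spectral gap $\lambda_1$ and $\mathrm{Ric}+\nabla^2U\ge-\rho$, their estimates give a relaxation time of order $\sqrt{\lambda_1+\rho}/\lambda_1$. This is a square-root gain when $\rho=O(\lambda_1)$. On a compact manifold, however, a potential has a maximum as well as a minimum, and $\rho$ is typically as large as the greatest stiffness. The gain then disappears from the bound.

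The same question has a long history in lattice field theory, where HMC runs on a product of many compact manifolds. One asks whether the autocorrelation time grows like $L^z$ with $z=1$ or with $z=2$. For free fields, randomized long trajectories give $z=1$ (\cite{KP01}). For interacting fields, L\"uscher and Schaefer \cite{LS11} showed that HMC is not renormalizable in perturbation theory for the $\phi^4$ model, and suggested that it may fall into the diffusive class. A recent simulation of the $O(3)$ model with untuned trajectory length measured $z\approx2$ (\cite{CKO26}). Rigorous rates for sigma models concern reversible dynamics: at high temperature (\cite{BB19,LL26}), in mean field (\cite{BM19}) or in one dimension (\cite{COS24}).

In this paper we determine the decorrelation time of RT-RMHMC for sigma models at weak coupling, up to logarithmic factors and for every refreshment rate. In dimensions $d\ge2$ the assumption is that $\beta$ exceeds a power of $\log L$. The side $L$ may thus be exponentially large in a power of $\beta$, and the optimal trajectories last longer than any power of $\beta$. We obtain $z=1$ for rotation invariant observables. To our knowledge this is the first proof of ballistic scaling for HMC in a non-abelian lattice model. The bounds apply to bounded observables in equilibrium and to warm starts. They do not give a spectral gap, which can be exponentially small in this regime, and they do not cover fixed $\beta$.

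The proof replaces curvature by symmetry. We test the dynamics against vector fields that rotate each spin. If the rotations did not depend on the configuration, these would be Killing fields and would lose nothing to curvature. We show that every bounded centred observable is, up to a tiny error, the divergence of such a field whose rotations depend only mildly on the configuration. The field is built in multiscale coordinates in which the target is log-concave on a set of overwhelming probability.

Several ingredients are borrowed. Test functions linear in the velocity, and divergence equations, are standard in hypocoercivity (\cite{DMS15,CLW23,EL24}). That conservation laws protect spin waves is the hydrodynamic picture of \cite{HH69}. Writing a spin as a slow rotation of a fast fluctuation goes back to \cite{Po75}, and our auxiliary variables resemble the block spins of \cite{Ba95}. Convexity across scales is used for reversible dynamics in \cite{BB21}. We also use Gaussian domination (\cite{FSS76,BFS79}) and weak Poincar\'e inequalities (\cite{RW01}).

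Section 2 describes the model and the algorithm and states the main results. Section 3 treats the Metropolis-adjusted scheme. Section 4 deduces convergence from the divergence equation. Section 5 discusses examples and Section 6 lists open questions. The appendices contain the equilibrium estimates, the multiscale coordinates, their convexity, the solution of the divergence equation and the analysis of the discretization.

\section{Algorithm}

Let $G\subset SO(k)$ be a closed connected subgroup with Lie algebra $\mathfrak g$. Let $S=Go\subset\mathbb R^k$ be an orbit of positive dimension, with the induced metric. Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $V=L^d$. On $\M=S^\Lambda$ consider the target
\[
\pi(dx)\propto e^{-U(x)}\sigma_\M(dx),\qquad U(x)=\frac\beta2\sum_{\text{edges }\{i,i'\}}|x_i-x_{i'}|^2 ,
\]
where $\sigma_\M$ is the surface measure. Put $H(x,v)=U(x)+\frac12|v|^2$, and let $\mu$ be the probability measure on $T\M$ with density proportional to $e^{-H}$ with respect to the Liouville measure.

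\begin{algorithm}[RT-RMHMC, \cite{WPL}]\label{alg:1}
Given a rate $\lambda>0$ and a position $x$, repeat the following.
\begin{itemize}
\item Draw a standard Gaussian $v\in T_x\M$, and an exponential time $\tau$ of mean $1/\lambda$.
\item Follow the Hamiltonian flow from $(x,v)$ for time $\tau$, and keep the final position.
\end{itemize}
\end{algorithm}

Write $K_\lambda$ for the transition operator of the positions, and $\E_\lambda(u)=\langle u,(I-K_\lambda)u\rangle_\pi$ for its Dirichlet form. A run of $n$ transitions has expected Hamiltonian time $n/\lambda$.

Throughout, $c$ and $C$ are positive constants that depend only on $d$, $G$ and $o$. Set
\[
b=\beta\quad\text{if }d\ge2,\qquad b=\beta/L\quad\text{if }d=1,\qquad \Theta_0=C_0(\log L)^{C_0},
\]
where $C_0\ge2$ is a sufficiently large constant of the same kind.

\begin{assumption}\label{ass}
$L\ge4$ is even and $b\ge\Theta_0^2$.
\end{assumption}

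An observable $u$ is \emph{invariant} if $u(gx)=u(x)$ for all $g\in G$, where $g$ acts on all spins at once. Each result below holds in two cases, with a corresponding time scale $T$:
\begin{equation}\label{eq:T}
\text{(I) all observables, }T=L^{d/2};\qquad\text{(II) invariant observables, }T=L/\sqrt\beta .
\end{equation}
Note that $L/\sqrt\beta\le L^{d/2}$. Our main result is the following.

\begin{theorem}[Ballistic relaxation]\label{thm:main}
Under Assumption \ref{ass}, in either case of \eqref{eq:T}, every $\lambda>0$ and every bounded measurable $u$ satisfy
\begin{equation}\label{eq:wpi}
\Var_\pi(u)\le\Theta_0(1+\lambda^2T^2)\,\E_\lambda(u)+e^{-b/\Theta_0}\|u\|_\infty^2 .
\end{equation}
Consequently, for all $n\ge0$,
\begin{equation}\label{eq:decay}
\Var_\pi(K_\lambda^nu)\le\Big[\exp\Big(-\frac{n}{\Theta_0(1+\lambda^2T^2)}\Big)+e^{-b/\Theta_0}\Big]\|u\|_\infty^2 .
\end{equation}
\end{theorem}

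The left side of \eqref{eq:decay} is the stationary autocovariance at lag $2n$. The error $e^{-b/\Theta_0}\le e^{-\Theta_0}$ decays faster than any power of $L$. If the initial law has density at most $A$ with respect to $\pi$, we can apply \eqref{eq:decay} to that density. The total variation distance to $\pi$ after $n$ transitions is then at most $A/2$ times the square root of the bracket.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption \ref{ass}, in either case of \eqref{eq:T}, there is an observable $u$ with $|u|\le C$, $\Var_\pi(u)\ge c$ and Lipschitz constant at most $1/T$. For every $\lambda>0$, its stationary autocorrelation at lag $n$ is at least $1-Cn/(\lambda T)^2$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:eq}.
\end{proof}

\begin{remark}
Up to logarithmic factors, decorrelation therefore takes $1+\lambda^2T^2$ transitions, or Hamiltonian time $\lambda^{-1}+\lambda T^2$. The optimal mean duration is $T$. The number of transitions is flat for all longer durations, a form of the robustness observed in \cite{WPL}. Now measure time in units of $\beta^{-1/2}$, the period of the fastest spin waves. In case (II), the choice $\lambda=1/T$ takes time $L$, whereas trajectories of unit length take time $L^2$. When $d=2$ and $\beta$ is polylogarithmic, the same exponents hold in case (I).
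\end{remark}

\section{Symplectic Integrator and Metropolis-Hastings adjustment}

The Hamiltonian flow splits into the kick $v\mapsto v-t\nabla U(x)$ and the geodesic flow, which acts on each spin separately (\cite{BG13}). For even $p$, let $\Psi_t$ be a fixed symmetric composition of these two flows that has order $p$ (\cite{Yo90}). It preserves the Liouville measure, is reversible under $v\mapsto-v$ and commutes with $G$. One step uses a number of gradient evaluations that depends only on $p$. Given $\theta>0$, put
\[
\Delta t_{\max}=\beta^{-1/2}L^{-\theta},\qquad n_*=\lceil T/\Delta t_{\max}\rceil .
\]

\begin{algorithm}[RT-RMHMC with Metropolis-Hastings step]\label{alg:2}
Repeat the following.
\begin{itemize}
\item Draw a standard Gaussian $v\in T_x\M$, a step size $t$ uniform on $(0,\Delta t_{\max})$, and $n$ uniform on $\{1,\dots,2n_*\}$.
\item Compute $(x',v')=\Psi_t^n(x,v)$.
\item Move to $x'$ with probability $\frac12\min\{1,e^{H(x,v)-H(x',v')}\}$.
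\end{itemize}
\end{algorithm}

The resulting operator $K_{\rm MH}$ is reversible for $\pi$. The factor $\frac12$ makes it positive semidefinite.

\begin{theorem}\label{thm:MH}
Given $\theta,A>0$, there are $p$ and $L_0$, depending also on $d,G,o$, with the following property. Suppose that Assumption \ref{ass} holds, $L\ge L_0$ and $\beta\le L^2$. Then in either case of \eqref{eq:T}, for all bounded $u$ and all $n\ge0$,
\[
\Var_\pi(K_{\rm MH}^nu)\le\big(e^{-n/\Theta_0}+L^{-A}\big)\|u\|_\infty^2 .
\]
Each transition uses $O(\sqrt\beta\,TL^\theta)$ gradient evaluations, which is $O(L^{1+\theta})$ in case (II).
\end{theorem}

\begin{proof}
See Appendix \ref{app:MH}.
\end{proof}

\section{Convergence to Equilibrium}\label{sec:conv}

From now on Assumption \ref{ass} is in force. The letter $\Theta$ denotes a factor $C(\log L)^C$ that may change from line to line, and $A\lesssim B$ means $A\le\Theta B$. A quantity is \emph{negligible} if it is at most $(\beta L)^Ce^{-b/\Theta}$, and we write $\mathsf n$ for any such quantity. The constant $C_0$ is chosen last. Since $b\ge\Theta_0^2$, we can then arrange that $\Theta\le\Theta_0$ and $\mathsf n\le e^{-b/\Theta_0}$ for each of the finitely many such quantities that occur. In this section $\|\cdot\|$ is the norm of $L^2(\pi)$ or $L^2(\mu)$.

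For a vector field $Y$ let $\nabla_\pi^*Y=-\operatorname{div}Y+\langle\nabla U,Y\rangle$, and define $\nabla^*$ similarly for other measures. A map $\xi:\M\to\mathfrak g^\Lambda$ defines the vector field $\xi x=(\xi_i(x)x_i)_{i\in\Lambda}$. Its differential $d\xi$ is measured in the Hilbert--Schmidt norm.

\begin{proposition}[Divergence equation]\label{prop:div}
In either case of \eqref{eq:T}, for every $u$ with $|u|\le1$ there is a $C^1$ map $\xi$ such that
\[
\|\nabla_\pi^*(\xi x)-(u-\pi(u))\|\le\mathsf n,\qquad \|d\xi\|+T^{-1}\|\xi\|\lesssim\Var_\pi(u)^{1/2}+\mathsf n .
\]
\end{proposition}

\begin{proof}
See Appendices \ref{app:coord}--\ref{app:div}.
\end{proof}

Let $X$ be the Hamiltonian vector field, regarded as a skew-adjoint operator on $L^2(\mu)$. Let $\Pi$ be the average over $v$.

\begin{lemma}\label{lem:test}
Let $Y=\xi x$ and $F(x,v)=\langle Y(x),v\rangle$. Then $\|F\|\le C\|\xi\|$, and $XF=-\nabla_\pi^*Y+F_2$ with $\Pi F_2=0$ and $\|F_2\|\le C\|d\xi\|$. Moreover $K_\lambda$ is self-adjoint, $0\le K_\lambda\le I$, and for $u\in L^2(\pi)$,
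\begin{equation}\label{eq:CS}
\langle u,XF\rangle^2\le\E_\lambda(u)\big(\lambda^2\|F\|^2+\|XF\|^2\big),\qquad \E_\lambda(u)\le\lambda^{-2}\|\nabla u\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $XF=\langle\nabla_vY,v\rangle-\langle\nabla U,Y\rangle$. Each $\xi_i$ is skew-symmetric, so
\[
\langle\nabla_vY,v\rangle=\sum_i\langle(d_v\xi_i)x_i,v_i\rangle .
\]
This is a quadratic form in the Gaussian vector $v$. Its mean is $\operatorname{div}Y$ and its variance is at most $C|d\xi|^2$. This proves the claims about $F$.

Next, $K_\lambda=\Pi\lambda(\lambda-X)^{-1}\Pi$. Reversing $v$ changes $X$ into $-X$ and fixes functions of $x$. Averaging over the two signs gives $K_\lambda=\Pi\lambda^2(\lambda^2-X^2)^{-1}\Pi$. Hence $\E_\lambda(u)=\langle u,-X^2(\lambda^2-X^2)^{-1}u\rangle$. The first inequality in \eqref{eq:CS} is the Cauchy--Schwarz inequality in the spectral representation of $X$. The second follows from $\|Xu\|=\|\nabla u\|$.
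\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $|u|\le1$ and take $\xi$ from Proposition \ref{prop:div}. By Lemma \ref{lem:test},
\[
\Var_\pi(u)\le|\langle u,XF\rangle|+\mathsf n\le\Theta\big[(1+\lambda^2T^2)\E_\lambda(u)\big]^{1/2}\big(\Var_\pi(u)^{1/2}+\mathsf n\big)+\mathsf n .
\]
Young's inequality gives \eqref{eq:wpi}.

The operator $K_\lambda$ preserves invariance and does not increase the supremum norm. Put $a_n=\Var_\pi(K_\lambda^nu)$. Since $I-K_\lambda^2\ge I-K_\lambda$,
\[
a_n-a_{n+1}\ge\E_\lambda(K_\lambda^nu)\ge\frac{a_n-e^{-b/\Theta_0}}{\Theta_0(1+\lambda^2T^2)} .
\]
Iterating gives \eqref{eq:decay}.
\end{proof}

The same field controls the two continuous time processes compared in \cite{WPL}.

\begin{proposition}\label{prop:cont}
Let $(x_t,v_t)$ be stationary RT-RMHMC with rate $\lambda$, or stationary underdamped Langevin dynamics on $\M$ with friction $\lambda$. Under Assumption \ref{ass}, in either case of \eqref{eq:T}, for bounded $u$ and $0<s\le\lambda$,
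\[
\int_0^\infty e^{-st}\operatorname{Cov}(u(x_0),u(x_t))\,dt\le\Theta_0(\lambda^{-1}+\lambda T^2)\Var_\pi(u)+s^{-1}e^{-b/\Theta_0}\|u\|_\infty^2 .
\]
\end{proposition}

\begin{proof}
We may assume that $\pi(u)=0$ and $|u|\le1$. Let $\mathcal L$ be the generator, and put $f=(s-\mathcal L)^{-1}u$, so that $|f|\le1/s$. Write $f_0=\Pi f$ and $f_1=f-f_0$. The integral equals $\mathcal I=\langle u,f\rangle$. For both processes $\mathcal I\ge-\langle f,\mathcal Lf\rangle\ge\lambda\|f_1\|^2$.

For $F$ as in Lemma \ref{lem:test} we have $\mathcal L^*F=-XF-\lambda F$ and $\langle u,F\rangle=0$. Therefore $\langle f,XF\rangle=-(s+\lambda)\langle f_1,F\rangle$, which gives
\[
|\langle f_0,\nabla_\pi^*Y\rangle|\le\|f_1\|\,(2\lambda\|F\|+\|F_2\|).
\]
Apply Proposition \ref{prop:div} to $sf_0$, which is invariant if $u$ is. As in the previous proof,
\[
\|f_0\|^2\le\Theta(1+\lambda^2T^2)\|f_1\|^2+\mathsf n/s^2\le\Theta(\lambda^{-1}+\lambda T^2)\,\mathcal I+\mathsf n/s^2 .
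\]
Insert this into $\mathcal I\le\|u\|\,\|f_0\|$ and use Young's inequality.
\end{proof}

\section{Test Examples}

\subsection*{Spheres}
For $G=SO(N)$ and $S=S^{N-1}$ we obtain the $O(N)$ model. Given its neighbours, each spin has a von Mises-Fisher distribution.

This example shows why a curvature bound is not enough. At a configuration in which all neighbouring spins are antipodal, $\nabla^2U$ has the eigenvalue $-4d\beta$. So $\rho$ is at least of order $\beta$, while $\lambda_1\le C\beta/L^2$ by Theorem \ref{thm:lower}. The expression $\sqrt{\lambda_1+\rho}/\lambda_1$ is thus at least of order $L^2/\sqrt\beta$. Theorem \ref{thm:main} gives $L/\sqrt\beta$ for invariant observables, up to logarithms.

Letting $\lambda\to\infty$ in \eqref{eq:wpi} and using \eqref{eq:CS}, we also obtain a weak Poincar\'e inequality for overdamped Langevin dynamics, valid for every $S$:
\[
\Var_\pi(u)\le\Theta_0T^2\,\pi(|\nabla u|^2)+e^{-b/\Theta_0}\|u\|_\infty^2 .
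\]
The last term cannot be dropped in general, here or in \eqref{eq:wpi}. For $N=2$, $d=1$ and large fixed $L$, changes of winding number make the gap exponentially small in $\beta$ (\cite[Theorem 1.2]{COS24}).

\subsection*{Stiefel manifolds, groups and Grassmannians}
Let $SO(N)$ act on $N\times q$ matrices by left multiplication. The orbit of an orthonormal frame is a Stiefel manifold if $q<N$, and is $SO(N)$ if $q=N$. The conditional laws are matrix von Mises-Fisher distributions, as in the experiments of \cite{WPL}. The left action of $SU(N)$ on itself gives the $SU(N)$ principal chiral model. Conjugation of a projection matrix gives Grassmannian spins with Bingham conditional laws, including the $\mathbb{CP}^{N-1}$ model. All the results above apply, with constants depending on $N$.

\section{Conclusion and Future Work}

We have shown that RT-RMHMC attains square-root acceleration for weakly coupled sigma models, and we have identified the optimal mean duration up to logarithmic factors. The gain comes from the symmetry of the spin manifold, and no lower bound on the curvature of the target is used.

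Several questions remain. In two dimensions the continuum limit at fixed physical volume has $\beta$ of order $\log L$, and in higher dimensions one would like to treat fixed large $\beta$. Neither is reached here. We also do not treat cold starts, or the second order RATTLE scheme at its natural step size. Finally, the argument needs a global symmetry that acts transitively on each spin. It says nothing about gauge theories, which motivated the concern of \cite{LS11}.

\appendix

\section{Equilibrium estimates and the lower bound}\label{app:eq}

For a unit coordinate vector $e$, write $D_ef(i)=f(i+e)-f(i)$. Let $D=(D_e)_e$ and $\Delta=D^*D$. The inverse $\Delta^{-1}$ is taken to vanish on constants. We identify edges with pairs $(i,e)$, and on such an edge write $f_-=f(i)$ and $f_+=f(i+e)$. For lattice fields, $\|\cdot\|_p$ is the $\ell^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ includes the sum over the lattice. Let $\bar x=V^{-1}\sum_ix_i$.

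The \emph{current} is the edge field $\J=\frac12(x_+x_-^T-x_-x_+^T)$. We measure it in the $G$-invariant norm
\[
\|\J\|_*=\sup\big\{|\langle\J,q\rangle|:\ \|Dq\|_1+L^{-1}\|q\|_1\le1\big\},
\]
where $q$ ranges over matrix-valued edge fields.

For $g\in G^\Lambda$ put $h=g_-^Tg_+-I$. Then $U(gx)-U(x)=-\beta\langle x_-,hx_+\rangle$ and $h+h^T=-h^Th$. Splitting $h$ into its skew and symmetric parts gives
\begin{equation}\label{eq:rot}
U(gx)-U(x)=\beta\langle\J,h\rangle+\tfrac\beta2\langle hx_-,hx_+\rangle .
\end{equation}

\begin{lemma}[Gaussian domination, after \cite{FSS76,BFS79}]\label{lem:dom}
For all edge fields $f$ with values in $\mathbb R^k$ and $a$ with values in $\mathfrak{so}(k)$,
\[
\pi\big(e^{\beta\langle Dx,f\rangle}\big)\le e^{\beta\|f\|^2/2},\qquad \pi\big(e^{\beta\langle\J,a\rangle}\big)\le e^{C\beta\|a\|^2}.
\]
Consequently, for $t>0$,
\begin{equation}\label{eq:typ}
\pi\big(\|x-\bar x\|_\infty>t\ \text{ or }\ \|\J\|_*>t\big)\le CVe^{-bt^2/\Theta}.
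\end{equation}
\end{lemma}

\begin{proof}
Label each edge with a Euclidean isometry $A$ of $\mathbb R^k$; reversing the edge inverts the label. Let $\mathcal Z(A)=\int\exp(-\frac\beta2\|Ax_+-x_-\|^2)\,d\sigma_\M$. We claim that $\mathcal Z(A)\le\mathcal Z(I)$.

Consider the finitely many labellings that use only the given labels, their inverses and $I$. Among the maximizers of $\mathcal Z$, choose a labelling $A$ with the fewest labels different from $I$. Suppose that it has such a label. Cut the torus into two halves by a reflection that bisects that edge. The Gaussian kernel on the crossing edges is positive definite, so the Cauchy--Schwarz inequality gives $\mathcal Z(A)^2\le\mathcal Z(A^1)\mathcal Z(A^2)$. Here $A^1$ and $A^2$ consist of one half of $A$ and its mirror image, with $I$ on the crossing edges. Both must be maximizers, and one of them has fewer nontrivial labels than $A$. This contradiction proves the claim.

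Translations give the first bound. Rotations $e^{-a}$ give the second, because $-\langle x_-,(e^{-a}-I)x_+\rangle=-\langle\J,a\rangle+O(\|a\|^2)$ uniformly in $a$.

For \eqref{eq:typ}, use $x-\bar x=\Delta^{-1}D^*Dx$ and $\J=\bar\J+D^*D\Delta^{-1}\J$, where $\bar\J$ is the mean over sites for each edge direction. The second identity gives $\|\J\|_*\le C(L|\bar\J|+\|D\Delta^{-1}\J\|_\infty)$. By the two bounds just proved, each coordinate of $x_i-\bar x$, of $L\bar\J$ and of $D\Delta^{-1}\J(i)$ is sub-Gaussian. Its variance proxy is at most $C(\Delta^{-1}(i,i)+L^{2-d})/\beta\lesssim1/b$. A union bound finishes the proof.
\end{proof}

Fix a small $G$-invariant tubular neighbourhood $\mathcal T$ of $S$, with nearest point projection $\pr:\mathcal T\to S$. By \eqref{eq:typ}, $\bar x\in\mathcal T$ outside a negligible event. Given that $\bar x\in\mathcal T$, symmetry implies that $\pr\bar x$ is uniform on $S$.

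\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $0\le K_\lambda\le I$, the autocorrelation at lag $n$ is at least $1-n\E_\lambda(u)/\Var_\pi(u)$. By \eqref{eq:CS} it suffices to construct $u$.

In case (I), take a coordinate of $\bar x$ that is not constant on $S$. Its Lipschitz constant is at most $V^{-1/2}$. Its variance is at least $c$, because $\bar x$ is close to a uniform point of $S$.

In case (II), let $\psi_i=\sqrt{2/V}\cos(2\pi i_1/L)$ and $\Phi(x)=T^{-1}|\sum_i\psi_ix_i|$. This function is invariant and $T^{-1}$-Lipschitz, and $\pi(\Phi^2)\le C$ by Lemma \ref{lem:dom}. Fix $a\in\mathfrak g$ with $ao\ne0$. By \eqref{eq:typ} and Markov's inequality, there are constants $c_1$ and $C_1$ such that the event
\[
E=\Big\{\Phi\le C_1,\ \Big|a\sum_i\psi_i^2x_i\Big|\ge c_1\Big\}
\]
has probability at least $c_1$.

Let $g_i=\exp(sT\psi_ia)$. Since $T\|\psi\|_\infty\le C/\sqrt b$, on $E$ we have $\Phi(gx)\ge c_1s-C_1-Cs^2/\sqrt b$. This exceeds $C_1+1$ for a suitable constant $s$, as $b$ is large. For this $g$ we have $\|h\|^2\le C/\beta$. So \eqref{eq:rot} and Lemma \ref{lem:dom} give $\pi(|U(gx)-U(x)|)\le C$. By Jensen's inequality,
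\[
\pi(gE)=\int_Ee^{U(x)-U(gx)}\,d\pi\ge c .
\]
Thus $u=\min(\Phi,C_1+1)$ has variance at least $c$.
\end{proof}

\section{Multiscale coordinates}\label{app:coord}

\paragraph{Fixing the global rotation.}
Let $\kappa=\beta V/L^2$, so that $\kappa\ge b$. Define
\[
w(x)=c_\kappa\exp\big(-\tfrac\kappa2|\pr\bar x-o|^2\big)\quad\text{if }\bar x\in\mathcal T,\qquad w(x)=1\quad\text{otherwise}.
\]
Put $w_g(x)=w(g^{-1}x)$, and choose $c_\kappa$ so that $\int_Gw_g(x)\,dg=1$ for all $x$. Here $dg$ is normalized Haar measure. The measures $\pi_g=w_g\pi$ are probability measures, and $\pi=\int\pi_g\,dg$. They agree with $\pi$ on invariant events. Under $\pi_I$, given $\bar x\in\mathcal T$, the point $\pr\bar x$ has density proportional to $e^{-\kappa|\cdot-o|^2/2}$ on $S$. Together with \eqref{eq:typ}, this shows that for any $t=1/\Theta$,
\begin{equation}\label{eq:typ2}
\pi_I\big(\|x-o\|_\infty>t\ \text{ or }\ \|\J\|_*>t\big)\le\mathsf n .
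\end{equation}

\paragraph{Scales.}
Let $m=\lceil\log_2L\rceil$. Put $\ell_j=2^{-j}L$ for $0\le j<m$, and $\ell_m=1$. For $j<m$, let $\mathcal V_j$ be the space of real lattice functions whose frequencies $n\in\mathbb Z^d$ satisfy $|n|_\infty<L/(2\ell_j)$. Let $\mathcal V_m$ contain all functions. These spaces are nested, and $\mathcal V_0$ consists of the constants. The orthogonal projections $P_j$ satisfy, for multi-indices $|\alpha|\le2$,
\begin{equation}\label{eq:bern}
\begin{gathered}
\|D^\alpha P_jf\|\le C\ell_j^{-|\alpha|}\|f\|,\qquad\|D^\alpha P_jf\|_\infty\lesssim\ell_j^{-|\alpha|}\|f\|_\infty,\\
\|(I-P_j)f\|\le C\ell_j\|Df\|,\qquad P_j(i,i)\le C\ell_j^{-d}.
\end{gathered}
\end{equation}
Only the second bound is not immediate from the Fourier transform. For it, note that the kernel is a product of one-dimensional kernels. By Abel summation each factor is at most $C\ell_j^{-s}/(1+|i|)$, where $s$ is the number of differences taken in that direction.

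\paragraph{Coordinates.}
Let $\mathfrak m\subset\mathfrak g$ be the orthogonal complement of the Lie algebra of the stabilizer of $o$. Then $|ao|\ge c|a|$ on $\mathfrak m$. The map $a\mapsto e^ao$ is a chart of $S$ near $o$. Call its inverse $\Log$, and write the surface measure in this chart as $e^{-U_S(a)}da$.

Let $\varepsilon$ be the reciprocal of a sufficiently large factor $C(\log L)^C$. In this appendix and the next, the factors implied by $\lesssim$ and $\Theta$ in deterministic estimates do not depend on $\varepsilon$. We may therefore assume that $\Theta\varepsilon$ is as small as required.

Let $B$ be the set of $\zeta=(\phi_0,\dots,\phi_m)$ with $\phi_j\in\mathcal V_j\otimes\mathfrak m$ and $\|\phi_j\|_\infty<2\varepsilon$. It carries the Euclidean norm $(\sum_j\|\phi_j\|^2)^{1/2}$. For $\zeta\in B$ define, with products taken site by site,
\[
x(\zeta)=e^{\phi_0}\cdots e^{\phi_m}o,\qquad r_j(\zeta)=\Log(e^{\phi_j}\cdots e^{\phi_m}o),\qquad \omega_j(\zeta)=\phi_j-P_jr_j(\zeta)\quad(j<m).
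\]
We recover $\zeta$ from $(x,\omega)$ by the recursion
\begin{equation}\label{eq:rec}
r_0=\Log x,\qquad\phi_j=P_jr_j+\omega_j,\qquad r_{j+1}=\Log(e^{-\phi_j}e^{r_j}o),\qquad\phi_m=r_m .
\end{equation}

For fixed $\phi_0,\dots,\phi_{m-1}$, the map $\phi_m\mapsto x$ is the chart followed by an isometry. For fixed $x$, the map $(\phi_j)_{j<m}\mapsto(\omega_j)_{j<m}$ is triangular with identity diagonal. So $\zeta\mapsto(x,\omega)$ is a diffeomorphism of $B$ onto an open set, with Jacobian $\prod_ie^{-U_S(\phi_m(i))}$.

Let $\hat\pi$ be the law of $(x,\omega)$ when $x\sim\pi_I$ and the $\omega_j\in\mathcal V_j\otimes\mathfrak m$ are independent of $x$ and of each other, centred Gaussian with covariance $(\ell_j^2/\beta)I$. On $B$, the density of $\hat\pi$ is proportional to $e^{-W}$, where
\begin{equation}\label{eq:W}
W(\zeta)=U(x(\zeta))+\frac\kappa2|\pr\bar x(\zeta)-o|^2+\sum_{j<m}\frac{\beta}{2\ell_j^2}\|\omega_j(\zeta)\|^2+\sum_iU_S(\phi_m(i)).
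\end{equation}
Finally, put
\[
\mathcal N(\zeta)=\max\{\|\phi_0\|_\infty,\dots,\|\phi_m\|_\infty,\|\J(x(\zeta))\|_*\},\qquad\Omega=\{\zeta\in B:\mathcal N(\zeta)\le\varepsilon\}.
\]
The set $\Omega$ is compact, but need not be convex.

\begin{lemma}\label{lem:coord}
(i) The set $\{\mathcal N\le\varepsilon/2\}$ has $\hat\pi$-probability at least $1-\mathsf n$.

(ii) On $B$, for fixed $\omega$, each map $x\mapsto\phi_j$ has a differential of operator norm at most $C$.
\end{lemma}

\begin{proof}
Write $r_{j+1}=r_j-\phi_j+B_j$. At each site, $B_j$ is a smooth function of $(r_j,\phi_j)$ that vanishes to second order at the origin.

(i) Each $\omega_j(i)$ has variance at most $C\ell_j^{2-d}/\beta\le C/b$. Hence, by \eqref{eq:typ2}, for any $t=1/\Theta$ the quantities $\|r_0\|_\infty$, $\|\omega_j\|_\infty$ and $\|\J\|_*$ are all at most $t$ outside a negligible event. Since the $\mathcal V_j$ are nested, \eqref{eq:rec} gives
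\[
r_{j+1}=(I-P_j)\Big(r_0+\sum_{l<j}B_l\Big)-\omega_j+B_j .
\]
Let $Q=1+\max_j\|P_j\|_{\infty\to\infty}\lesssim1$. If $\|r_l\|_\infty\le3Qt$ for $l\le j$, then $\|\phi_l\|_\infty\le3Q^2t$ and $\|B_l\|_\infty\le CQ^4t^2$. Thus $\|r_{j+1}\|_\infty\le2Qt+CmQ^5t^2$. Choose $t$ with $CmQ^4t\le1$ and $3Q^2t\le\varepsilon/2$. The induction then closes, and $\mathcal N\le\varepsilon/2$.

(ii) Along a variation of $x$ we have $\dot\phi_j=P_j\dot r_j$ and $\dot r_{j+1}=(I-P_j)\dot r_j+\dot B_j$, where $\|\dot B_j\|\le\Theta\varepsilon\|\dot r_j\|$. So $\|\dot r_j\|\le(1+\Theta\varepsilon)^m\|\dot r_0\|\le C\|\dot x\|$.
\end{proof}

\section{Convexity at typical configurations}\label{app:convex}

For $\delta=(\delta_0,\dots,\delta_m)$ let $\tn\delta^2=\sum_j\ell_j^{-2}\|\delta_j\|^2$. For a function $f$ on $B$, write
\[
f[\zeta',\zeta]=f(\zeta')-f(\zeta)-df(\zeta)(\zeta'-\zeta).
\]

\begin{proposition}\label{prop:convex}
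For all $\zeta,\zeta'\in\Omega$ we have $W[\zeta',\zeta]\ge(c\beta/m)\tn{\zeta'-\zeta}^2$.
\end{proposition}

\begin{proof}
Put $\delta_j=\phi_j'-\phi_j$, $\sigma_j=\sum_{l\ge j}\delta_l$ and $\sigma=\sigma_0$.

\emph{Step 1: the change of configuration.} Let
\[
R_j=e^{\phi_0}\cdots e^{\phi_{j-1}},\qquad\gamma_j=R_je^{\phi_j+\delta_j}e^{-\phi_j}R_j^{-1}.
\]
Telescoping gives $x(\zeta')=\gamma_0\gamma_1\cdots\gamma_m\,x(\zeta)$. The order matters: $\gamma_j$ involves no scale finer than $\ell_j$. Let $\xi_j=\xi_j(\delta_j)\in\mathfrak g^\Lambda$ be the term of $\gamma_j$ that is linear in $\delta_j$.

For matrix fields, with the operator norm at each site, define
\[
[f]_{s,p}=\sum_{|\alpha|\le s}\frac{\ell_j^{|\alpha|}}{\alpha!}\|D^\alpha f\|_p .
\]
The scale $j$ will be clear from the context. These norms are invariant under shifts and transposition, and decrease as $j$ increases. The discrete Leibniz rule gives $[ff']_{s,p}\le[f]_{s,p_1}[f']_{s,p_2}$ when $1/p=1/p_1+1/p_2$. Also $[D_ef]_{1,p}\le2\ell_j^{-1}[f]_{2,p}$.

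By \eqref{eq:bern}, at scale $j$ we have $[\phi_l]_{2,\infty}\lesssim\varepsilon$ for $l\le j$, $[\delta_j]_{2,\infty}\lesssim\varepsilon$ and $[\delta_j]_{2,2}\le C\|\delta_j\|$. Expanding the exponentials in power series therefore gives
\begin{equation}\label{eq:gamma}
\begin{aligned}
{}[\gamma_j-I]_{2,\infty}&\lesssim\varepsilon,&[\gamma_j-I]_{2,2}&\le C\|\delta_j\|,\\
[\gamma_j-I-\delta_j]_{2,2}&\lesssim\varepsilon\|\delta_j\|,\qquad&[\gamma_j-I-\xi_j]_{2,1}&\le C\|\delta_j\|^2 .
\end{aligned}
\end{equation}

\emph{Step 2: the interaction.} Let $h_j=(\gamma_0\cdots\gamma_j)_-^T(\gamma_0\cdots\gamma_j)_+-I$ and $h_{-1}=0$. Then
\begin{equation}\label{eq:h}
h_j=\gamma_{j,-}^TD\gamma_j+\gamma_{j,-}^Th_{j-1}\gamma_{j,+}.
\end{equation}
So $[h_j]_{1,2}\le C\ell_j^{-1}\|\delta_j\|+(1+\Theta\varepsilon)[h_{j-1}]_{1,2}$, where each $h_l$ is measured at its own scale. As $m\Theta\varepsilon\le1$, this gives $[h_j]_{1,2}\lesssim\tn\delta$.

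Next write $h_j-h_{j-1}=D\xi_j+q_j$, where by \eqref{eq:h}
\[
q_j=D(\gamma_j-I-\xi_j)+(\gamma_j-I)_-^TD\gamma_j+\big(\gamma_{j,-}^Th_{j-1}\gamma_{j,+}-h_{j-1}\big).
\]
By \eqref{eq:gamma},
\[
[q_j]_{1,1}\lesssim\ell_j^{-1}\|\delta_j\|^2+\|\delta_j\|\,\tn\delta\lesssim\ell_j\tn\delta^2 .
\]
The current at $\zeta$ satisfies $\|\J\|_*\le\varepsilon$, and $\ell_j\le L$. Hence
\begin{equation}\label{eq:Jq}
|\langle\J,q_j\rangle|\le C\varepsilon\ell_j^{-1}[q_j]_{1,1}\lesssim\varepsilon\tn\delta^2 .
\end{equation}
Equations \eqref{eq:gamma} and \eqref{eq:h} also give $\|h_j-h_{j-1}-D\delta_j\|\lesssim\varepsilon\tn\delta$. Summing over $j$, we get $\|h_m-D\sigma\|\lesssim\varepsilon\tn\delta$.

Apply \eqref{eq:rot} with $h=h_m$. The term linear in $\delta$ is $\beta\langle\J,\sum_jD\xi_j\rangle$, so
\[
(U\circ x)[\zeta',\zeta]=\beta\sum_j\langle\J,q_j\rangle+\tfrac\beta2\langle h_mx_-,h_mx_+\rangle .
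\]
Now use \eqref{eq:Jq}, the bound $\|x-o\|_\infty\lesssim\varepsilon$, and the fact that $D\sigma$ takes values in $\mathfrak m$. We obtain
\begin{equation}\label{eq:U}
(U\circ x)[\zeta',\zeta]\ge c\beta\|D\sigma\|^2-\Theta\varepsilon\beta\tn\delta^2 .
\end{equation}

\emph{Step 3: the other terms of \eqref{eq:W}.} At each site, $r_j$ is a function of $\phi_j(i),\dots,\phi_m(i)$ with bounded second derivatives. Its differential at the origin is the sum of its arguments. Since $\sum_{l\ge j}\|\delta_l\|\lesssim\ell_j\tn\delta$, Taylor's formula gives
\[
\|r_j(\zeta')-r_j(\zeta)-\sigma_j\|\lesssim\varepsilon\ell_j\tn\delta,\qquad\|r_j[\zeta',\zeta]\|_1\lesssim\ell_j^2\tn\delta^2 .
\]
In particular $\|\omega_j(\zeta')-\omega_j(\zeta)+P_j\sigma_{j+1}\|\lesssim\varepsilon\ell_j\tn\delta$. We also have $P_j\omega_j=\omega_j$ and $\|\omega_j\|_\infty\lesssim\varepsilon$. Therefore
\begin{align*}
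\big(\tfrac12\|\omega_j\|^2\big)[\zeta',\zeta]&=\tfrac12\|\omega_j(\zeta')-\omega_j(\zeta)\|^2-\langle\omega_j(\zeta),r_j[\zeta',\zeta]\rangle\\
&\ge\tfrac14\|P_j\sigma_{j+1}\|^2-\Theta\varepsilon\ell_j^2\tn\delta^2 .
\end{align*}

Similarly, let $f=\pr\bar x-o$, and let $\bar\sigma$ be the mean of $\sigma$. The differential of $\pr$ at $o$ is the identity on $T_oS$. Hence
\[
|f|\lesssim\varepsilon,\qquad|f(\zeta')-f(\zeta)-\bar\sigma o|\lesssim\varepsilon LV^{-1/2}\tn\delta,\qquad|f[\zeta',\zeta]|\lesssim L^2V^{-1}\tn\delta^2 .
\]
As $V|\bar\sigma|^2=\|P_0\sigma\|^2$, the second term of \eqref{eq:W} contributes at least $c\beta L^{-2}\|P_0\sigma\|^2-\Theta\varepsilon\beta\tn\delta^2$. The last term of \eqref{eq:W} contributes at least $-C\|\delta_m\|^2\ge-C\tn\delta^2$.

\emph{Step 4: coercivity.} Adding these estimates to \eqref{eq:U} gives $W[\zeta',\zeta]\ge c\beta\mathcal Q-(\Theta\varepsilon\beta+C)\tn\delta^2$, where
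\[
\mathcal Q=\|D\sigma\|^2+L^{-2}\|P_0\sigma\|^2+\sum_{j<m}\ell_j^{-2}\|P_j\sigma_{j+1}\|^2 .
\]
Because $\delta_0,\dots,\delta_j$ lie in $\mathcal V_j\otimes\mathfrak m$, we have $\sigma_{j+1}=P_j\sigma_{j+1}+(I-P_j)\sigma$. Also $\sigma=P_0\sigma+(I-P_0)\sigma$. By \eqref{eq:bern} and $\ell_j\le2\ell_{j+1}$, it follows that $\ell_j^{-2}\|\sigma_j\|^2\le C\mathcal Q$ for every $j$. Since $\delta_j=\sigma_j-\sigma_{j+1}$, with $\sigma_{m+1}=0$, we get $\tn\delta^2\le Cm\mathcal Q$. The error terms are absorbed when $\varepsilon$ is small and $\beta\ge\Theta$.
\end{proof}

\section{Solution of the divergence equation}\label{app:div}

We now fix $\varepsilon$, so that implied factors may depend on it. By approximation in $L^2(\pi)$, followed by averaging over $G$ in case (II), it suffices to prove Proposition \ref{prop:div} for smooth $u$.

\paragraph{A log-concave extension.}
The function $\mathcal N$ is $L^C$-Lipschitz on $B$. So there is a smooth $\chi$, with $0\le\chi\le1$ and compact support in $\{\mathcal N<\varepsilon\}$, such that $\chi=1$ on $\{\mathcal N\le\varepsilon/2\}$ and $|\nabla\chi|\le L^C$. We extend it by zero in both sets of variables. By Lemma \ref{lem:coord}(i), $\hat\pi(\chi\ne1)\le\mathsf n$.

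Let $\mathcal A(\delta)=(c\beta/m)\tn\delta^2$ be the form in Proposition \ref{prop:convex}. On the whole vector space containing $B$, define
\[
W_0(\zeta')=\max_{\zeta\in\Omega}\big\{W(\zeta)+dW(\zeta)(\zeta'-\zeta)+\mathcal A(\zeta'-\zeta)\big\}.
\]
Then $W_0-\mathcal A$ is convex, and $W_0=W$ on $\Omega$ by Proposition \ref{prop:convex}. Mollifications $W_s$ of $W_0$ satisfy $\nabla^2W_s(\delta,\delta)\ge2\mathcal A(\delta)$. They converge to $W$ in $C^2$ on compact subsets of $\{\mathcal N<\varepsilon\}$.

Take a cutoff $\chi_1$ with compact support in this set, equal to one near $\operatorname{supp}\chi$. For small $s$, the function $\widetilde W=W_s+\chi_1(W-W_s)$ is smooth, equals $W$ near $\operatorname{supp}\chi$, and satisfies
\[
\nabla^2\widetilde W(\delta,\delta)\ge\mathcal A(\delta)\ge\alpha|\delta|^2,\qquad\alpha=\frac{c\beta}{mL^2}.
\]

Let $\nu$ be the probability measure with density proportional to $e^{-\widetilde W}$. Near $\operatorname{supp}\chi$ we have $\nu=\varrho\hat\pi$ for a constant $\varrho$. We claim that $\frac12\le\varrho\le2$. The upper bound holds because $\hat\pi(\chi=1)\ge\frac12$. For the lower bound, the Poincar\'e inequality for $\nu$ gives
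\[
\tfrac\varrho2\,\nu(\chi=0)\le\nu(\chi=1)\,\nu(\chi=0)\le\Var_\nu(\chi)\le\alpha^{-1}\nu(|\nabla\chi|^2)\le\varrho\,\mathsf n .
\]
So $\nu(\chi=0)$ is negligible, and $\varrho\ge\nu(\chi>0)\ge\frac12$.

We use two standard facts about a smooth potential with $\nabla^2\widetilde W\ge\alpha I$ (\cite[Chapters 3 and 4]{BGL14}). Write $\mathsf P_t$ for the semigroup generated by $-\nabla_\nu^*\nabla$. First, the integrated Bochner inequality
\[
\nu\big(|\nabla^2\psi|^2+\nabla^2\widetilde W(\nabla\psi,\nabla\psi)\big)\le\nu\big((\nabla_\nu^*\nabla\psi)^2\big)
\]
holds on the domain of the generator. Second, $|\nabla\mathsf P_tf|^2\le\alpha(e^{2\alpha t}-1)^{-1}\|f\|_\infty^2$. Thus, for $f\in C_c^\infty$, the smooth field $Z=\int_0^\infty\nabla\mathsf P_tf\,dt=(Z_0,\dots,Z_m)$ satisfies
\begin{equation}\label{eq:Z}
\nabla_\nu^*Z=f-\nu(f),\qquad\nu\big(|\nabla Z|^2+\beta\tn Z^2\big)\lesssim\nu(f^2),\qquad|Z|\le2\alpha^{-1/2}\|f\|_\infty .
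\end{equation}

\begin{lemma}\label{lem:pinned}
For smooth $u$ with $|u|\le1$ there is a smooth $\xi^I:\M\to\mathfrak g^\Lambda$, supported where $\|x-o\|_\infty\le Cm\varepsilon$, such that in $L^2(\pi_I)$
\[
\|\nabla_{\pi_I}^*(\xi^Ix)-(u-\pi_I(u))\|\le\mathsf n,\qquad\|d\xi^I\|+\frac{\sqrt\beta}L\|\xi^I\|\lesssim\Var_{\pi_I}(u)^{1/2}+\mathsf n .
\]
\end{lemma}

\begin{proof}
Let $u_0=u-\pi_I(u)$, and take $f=\chi\,u_0(x(\zeta))$ in \eqref{eq:Z}. Then $\nu(f^2)\le2\Var_{\pi_I}(u)$ and $|\nu(f)|\le\mathsf n$. Moreover
\[
\nabla_{\hat\pi}^*(\chi Z)=u_0+(\chi^2-1)u_0-\chi\,\nu(f)-\langle Z,\nabla\chi\rangle .
\]
The last three terms are negligible in $L^2(\hat\pi)$, by Lemma \ref{lem:coord}(i) and the uniform bound on $Z$.

By Step 1 of Appendix \ref{app:convex}, the derivative of $x(\zeta)$ in the direction $Z$ is $\Xi x$, where $\Xi=\sum_j\xi_j(Z_j)$. Regard $\chi\Xi$ as a function of $(x,\omega)$, and set $\xi^I(x)=\mathbb E_\omega[\chi\Xi]$. Testing against functions of $x$ shows that
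\[
\nabla_{\pi_I}^*(\xi^Ix)=\mathbb E_\omega\big[\nabla_{\hat\pi}^*(\chi Z)\big].
\]
This proves the first estimate. Also $\|\Xi\|^2\lesssim\sum_j\|Z_j\|^2\le L^2\tn Z^2$. With \eqref{eq:Z} and $\varrho\ge\frac12$, this gives the bound on $\xi^I$.

The law of $\omega$ does not depend on $x$, so $d\xi^I=\mathbb E_\omega[d_x(\chi\Xi)]$. The term containing $d_x\chi$ is negligible, by Lemma \ref{lem:coord} and the uniform bound on $Z$. For the remaining term, write
\[
\xi_j(Z_j)(i)=\Gamma_j(\phi_0(i),\dots,\phi_j(i))\,Z_j(i),
\]
where the linear map $\Gamma_j$ and its first derivatives are bounded. The derivative can fall on $Z_j$ or on $\Gamma_j$.
\begin{itemize}
\item If it falls on $Z_j$, the result has Hilbert--Schmidt norm $\lesssim|\nabla Z|$, by Lemma \ref{lem:coord}(ii).
\item If it falls on $\Gamma_j$, we need $d_x\phi_l(i)$ for $l\le j$. Evaluation at a site has norm $P_l(i,i)^{1/2}\le C\ell_j^{-d/2}$ on $\mathcal V_l$. So Lemma \ref{lem:coord}(ii) gives $|d_x\phi_l(i)|\le C\ell_j^{-d/2}$. The result has squared Hilbert--Schmidt norm $\lesssim\ell_j^{-d}\|Z_j\|^2$.
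\end{itemize}
Since $\ell_j^{2-d}\le\beta$, we conclude that $|d_x\Xi|^2\lesssim|\nabla Z|^2+\beta\tn Z^2$ on $\operatorname{supp}\chi$. Now apply \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:div}]
Apply Lemma \ref{lem:pinned} to $u(g\,\cdot)$ and rotate the result by $g$. This gives a map $\xi^g$ with the same properties for $u$ under $\pi_g$. By linearity and elliptic regularity, $\xi^g$ depends continuously on $g$ in the $C^1$ norm. Put
\[
f(g)=\pi_g(u),\qquad\xi^{(1)}=\int_Gw_g\,\xi^g\,dg .
\]
We have $\nabla_\pi^*(w_gY)=w_g\nabla_{\pi_g}^*Y$ and $\int w_g\,dg=1$. So Jensen's inequality gives
\begin{equation}\label{eq:first}
\Big\|\nabla_\pi^*(\xi^{(1)}x)-u+\int_Gw_gf(g)\,dg\Big\|_{L^2(\pi)}\le\mathsf n .
\end{equation}
For $\bar x\in\mathcal T$ we have $|\nabla\log w_g|\le C\kappa V^{-1/2}|\pr\bar x-go|$. Therefore
\[
\int_Gw_g|\nabla\log w_g|^2\,dg\le C\kappa/V=C\beta/L^2 .
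\]
By the Cauchy--Schwarz inequality,
\[
|d\xi^{(1)}|^2+\frac\beta{L^2}|\xi^{(1)}|^2\le C\int_Gw_g\Big(|d\xi^g|^2+\frac\beta{L^2}|\xi^g|^2\Big)dg .
\]
Integrate against $\pi$, and use Lemma \ref{lem:pinned} and $\int\Var_{\pi_g}(u)\,dg\le\Var_\pi(u)$. This gives the required bounds on $\xi^{(1)}$. In case (II), $f$ is the constant $\pi(u)$, and the proof is complete.

In case (I) we add a global rotation. Let $(a_s)$ be an orthonormal basis of $\mathfrak g$, and let $\partial_s$ be the derivative along $g\mapsto e^{ta_s}g$. The function $f$ has mean $\pi(u)$ and variance at most $\Var_\pi(u)$. Solving the Poisson equation on the compact connected group $G$, we obtain functions $\eta_s$ with
\[
-\sum_s\partial_s\eta_s=f-\pi(u),\qquad\|\eta_s\|_{H^1(G)}^2\le C\Var_\pi(u).
\]
For $\bar x\in\mathcal T$, the average $\bar\eta_s=\int w_g\eta_s(g)\,dg$ depends only on $\pr\bar x$. By invariance of Haar measure, its derivative along the global rotation $e^{ta_{s'}}$ is $\int w_g\,\partial_{s'}\eta_s\,dg$.

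Let $\chi_2$ be a smooth $G$-invariant cutoff, supported in $\mathcal T$ and equal to one near $S$. At every site set $\xi^{(2)}_i=\chi_2(\bar x)\sum_s\bar\eta_sa_s$. Global rotations preserve $\pi$ and $\chi_2(\bar x)$, so
\[
\nabla_\pi^*(\xi^{(2)}x)=\chi_2(\bar x)\int_Gw_g\,(f(g)-\pi(u))\,dg .
\]
Since $\chi_2(\bar x)=1$ outside a negligible event, \eqref{eq:first} shows that $\xi=\xi^{(1)}+\xi^{(2)}$ solves the equation.

Finally, the differential of $x\mapsto\bar x$ has norm at most $V^{-1/2}$, and rotations span the tangent spaces of $S$. Hence
\[
|d\xi^{(2)}|^2+V^{-1}|\xi^{(2)}|^2\le C\sum_s\int_Gw_g\big(\eta_s^2+|\nabla\eta_s|^2\big)\,dg .
\]
The integral of the right side against $\pi$ is at most $C\Var_\pi(u)$.
\end{proof}

\section{Proof of convergence for the Metropolized algorithm}\label{app:MH}

\begin{proof}[Proof of Theorem \ref{thm:MH}]
Assume $|u|\le1$. We write $\mathsf r$ for an error that is smaller than any prescribed power of $L$, provided that $p$, and then $L$, are large enough. Negligible quantities are of this kind. The quantities $\beta$, $V$, $n_*$ and $1/\Delta t_{\max}$ are bounded by powers of $L$ that do not depend on $p$. Norms are in $L^2(\mu)$.

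\emph{Approximate invariance.} The event $\mathcal G=\{\|v\|_\infty\le\sqrt\beta\}$ has probability $1-\mathsf r$. Consider the defect $\partial_t\Psi_t-X\circ\Psi_t$. Rescaling time and velocity by $\sqrt\beta$ reduces the system to $\beta=1$, with $\|v\|_\infty\le1$ on $\mathcal G$. At each site the defect is then a fixed smooth function of $t$ and of boundedly many nearby spins and velocities. It is $O(t^p)$ because the method has order $p$.

It follows that on $\mathcal G$, for $t\le\Delta t_{\max}$, both the defect and $H\circ\Psi_t-H$ are of size $\mathsf r$. Since $\Psi_t$ preserves the Liouville measure, it moves $\mu$ by at most $\mathsf r$ in total variation. The same is then true of $\Psi_t^n$ for $|n|\le2n_*$. In particular, the Metropolis ratio $\min\{1,e^{H-H\circ\Psi_t^n}\}$ has mean $1-\mathsf r$.

\emph{The Dirichlet form.} Let $\E$ be the Dirichlet form of $K_{\rm MH}$. Put
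\[
\mathcal D(t,n)=\|u\circ\Psi_t^n-u\|,\qquad\mathcal D(t)=\max_{1\le n\le n_*}\mathcal D(t,n).
\]
The average of $\mathcal D(t,n)^2$ over the draws of Algorithm \ref{alg:2} is at most $4\E(u)+\mathsf r$. For $n,n'\le n_*$, approximate invariance gives
\[
\mathcal D(t,n)\le\mathcal D(t,n+n')+\mathcal D(t,n')+\mathsf r .
\]
Squaring and averaging over $n'$, we see that the average of $\mathcal D(t)^2$ over $t$ is at most $C\E(u)+\mathsf r$. Choose $\tau\in[\Delta t_{\max}/2,\Delta t_{\max}]$ with $\mathcal D(\tau)^2\le C\E(u)+\mathsf r$, and set
\[
u'=\frac1{n_*}\sum_{n=1}^{n_*}u\circ\Psi_\tau^n .
\]
Then
\begin{equation}\label{eq:uprime}
\|u'\circ\Psi_\tau^{-1}-u'\|\le\frac{\mathcal D(\tau)}{n_*},\qquad\|u'\circ\Psi_t^{-1}-u\|\le\mathcal D(\tau)+\mathcal D(t)+\mathsf r .
\end{equation}

\emph{The test function.} Take $\xi$ from Proposition \ref{prop:div} and $F=\langle\xi x,v\rangle$. The norms of $F$ and $dF$ are bounded by a fixed power of $L$. On $\mathcal G$, the difference $F\circ\Psi_\tau-F$ equals $\int_0^\tau(XF)\circ\Psi_t\,dt$ plus a term in which $dF$ is applied to the defect.

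Multiply this identity by $u'$, integrate over $\mathcal G$, and change variables by $\Psi_t$. The density ratio is $1+O(\mathsf r)$ there, and the defect term contributes $\mathsf r$. By the Cauchy--Schwarz inequality, the complements of the sets $\Psi_t\mathcal G$ also contribute $\mathsf r$. We obtain
\[
\Big|\frac1\tau\langle u'\circ\Psi_\tau^{-1}-u',F\rangle-\frac1\tau\int_0^\tau\langle u'\circ\Psi_t^{-1},XF\rangle\,dt\Big|\le\mathsf r .
\]
Using \eqref{eq:uprime} and $n_*\tau\ge T/2$, this gives
\[
|\langle u,XF\rangle|\le C\,\E(u)^{1/2}\big(T^{-1}\|F\|+\|XF\|\big)+\mathsf r .
\]
This replaces the first inequality of \eqref{eq:CS}, with $\lambda=1/T$. The proof of Theorem \ref{thm:main} now yields $\Var_\pi(u)\le\Theta_0\E(u)+L^{-A}$. The stated decay follows as before, because $0\le K_{\rm MH}\le I$ and $K_{\rm MH}$ commutes with $G$.
\end{proof}

\end{document}
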